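# Finite Time Recovery of Call Centers under Time-Varying Demand: When Must a Timed Petri Net Be Hierarchical?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Boyet and Gaubert proved that a sufficiently staffed continuous timed Petri net absorbs a bulk of calls exactly, in finite time, if the demand is constant and the net is hierarchical. We ask which priority-free nets with one input keep this property when the demand varies. Suppose that holding times may take several values and that the arrival rate stays below capacity. We show that recovery takes a finite time for all values of the parameters if and only if the net is hierarchical. Next, we prescribe the places where flows merge or holding times take several values, and we let the marking vary slowly too. Then, finite time recovery for all parameters is equivalent to the finiteness of a combinatorial depth. We obtain a transience bound whose additive term is quadratic in the number of transitions and asymptotically sharp. Deciding whether the depth is finite is coNP-complete. Finally, for constant markings and demands that may exceed capacity temporarily, recovery is finite for all parameters if and only if none of these places lies on a circuit.

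## 1 Introduction

**Context** An emergency call center hit by an exceptional event must clear a bulk of $M$ extra calls while its ordinary traffic goes on. Allamigeon, Boyet and Gaubert [ABG22] studied this situation in a continuous timed Petri net with a constant arrival rate $\lambda$, smaller than the capacity $\lambda'$. They isolated a class of *hierarchical* nets, for which the trace of the bulk vanishes after a time at most $d\,t_{\max}+d^+M/(\lambda'-\lambda)$. Here $t_{\max}$ is the longest holding time, and $d,d^+$ count layers of the hierarchy.

In their setting the hierarchy is only a sufficient condition: timed event graphs recover in finite time without it. Actual arrival rates, however, change through the day, and conversations do not all have the same length. We ask which structures still guarantee an exact recovery in these circumstances.

**Contribution** Our main result, Theorem 3, is a converse to the result of [ABG22]. If the demand may vary below capacity and holding times may take several values, then the hierarchical structures are exactly those that recover in finite time for all parameters. Any other structure fails, for suitable parameters, under an arbitrarily small ripple of the demand. At most two holding times need to be non-constant.

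We derive this from a finer analysis, in which the places with merging flows or several holding times are prescribed. We attach to such a topology a *depth* $K$, which is either infinite or at most $n(n+1)/2$, where $n$ is the number of transitions other than the input.

When $K$ is finite, the counters depend only on the last $Kt_{\max}$ time units of the demand and staffing, provided that the load stays below capacity and the staffing varies slowly. A bulk is then absorbed within $M/\chi+Kt_{\max}$, where $\chi$ is the spare capacity (Theorem 1). The quadratic term is asymptotically sharp (Proposition 2).

When $K$ is infinite, recovery fails for some parameters and some slowly varying marking (Theorem 2). Distinguishing the two cases is coNP-complete (Theorem 4). Section 5 treats rush hours, during which the demand exceeds capacity. There, even the call center of [ABG22] may never recover exactly.

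**Related work** The transients of timed event graphs are classical, see [BCOQ92, HA99]. The closest work is [ABG22], which builds on the correspondence with semi-Markov decision processes (SMDPs) of [ABG21]. For a constant demand and fixed costs, [ABG22, Th. 6] shows that finite time convergence amounts to the absence of circuits in optimal policies. Varonka and Watanabe [VW25] study whether a given orbit of a Bellman operator reaches its fixed point. Both works concern time-invariant equations. Liu and Whitt [LW11] prove an *asymptotic* loss of memory for a time-varying fluid queue. We know of no earlier characterization of exact recovery under a varying demand.

Several of our ideas have relatives elsewhere. In time-dependent shortest path problems, loops are useless when overtaking is impossible, see [OR90]. With random travel times and a deadline, an optimal adaptive route may contain loops [SBB12]. Our key lemma extends the first fact, and our counterexamples exploit the second. The comparison with a server of constant rate comes from network calculus [LT01]. When every action has a single target, the hierarchical condition is the reducibility of flow graphs [HU74], with arcs reversed.

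The body of the paper gives the statements and the ideas. The proofs are in the appendix.

## 2 Petri net model of a call center with a time-varying load

### 2.1 The SMDP model

After normalization by a stoichiometric invariant, the counters of a priority-free continuous timed Petri net satisfy the dynamic programming equations of an SMDP [ABG21]. Transitions become states, places become actions and markings become costs. We take these equations as our model.

A *topology* has states $S=\{0,1,\dots,n\}$, where $0$ is the input. Each state $i\ne0$ has a finite nonempty set $A_i$ of actions. Each action $a$ has a finite nonempty set $O_a$ of *outcomes*, and each outcome $o$ has a target $j_o\in S$. An action and its outcomes are called *deterministic* if $|O_a|=1$, and *random* otherwise. The *graph* of the topology retains only the set of targets of each action.

A *net* is a topology equipped with sojourn times $t_o\ge0$ and with probabilities $p_o>0$ summing to one on each $O_a$. We set $t^a=\sum_{o\in O_a}p_ot_o$ and $t_{\max}=\max_ot_o$. A random action represents a place where flows merge, or where tokens are split in fixed proportions between several holding times. In [ABG22], sojourn times depend only on the action. Inserting a state on each random outcome brings our nets to that form.

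A *schedule* consists of a cumulative demand $u:\mathbb R\to\mathbb R$ and of bounded markings $c^a:\mathbb R\to\mathbb R_{\ge0}$. It defines the operator

$$(\mathcal Tw)(0,t)=u(t),\qquad(\mathcal Tw)(i,t)=\min_{a\in A_i}\Big\{c^a(t)+\sum_{o\in O_a}p_o\,w(j_o,t-t_o)\Big\}\quad(i\neq0).\tag{DP}$$

A *trajectory* is a function $v:S\times\mathbb R\to\mathbb R$ such that $v=\mathcal Tv$. It is a *regime* if the backlog $u(t)-v(i,t)$ is bounded. If a marking decreases while its tokens are in use, a counter may decrease, which amounts to sending a call back to the queue.

A *path* is a sequence of outcomes, called *steps*, each of which departs from the target of the previous one. Its *duration* is the sum of their sojourn times. A *circuit* is a closed path with distinct departure states.

A *policy* $\sigma$ selects an action $\sigma(i)\in A_i$ for each $i\ne0$. It induces a Markov chain in which $0$ is absorbing, and it is *proper* if every state has access to $0$ in this chain. A path *follows* $\sigma$ if it uses only actions selected by $\sigma$. The next assumption, taken from [ABG22], is in force throughout.

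**Assumption A.** Every state has a path to $0$. For every policy $\sigma$, every final class other than $\{0\}$ contains a state $i$ with $t^{\sigma(i)}>0$.

Let $\underline c^a=\inf_tc^a(t)$. The *capacity* is

$$\lambda'=\min_{\sigma,F}\ \frac{\sum_{i\in F}m_i\,\underline c^{\sigma(i)}}{\sum_{i\in F}m_i\,t^{\sigma(i)}},$$

where $F\ne\{0\}$ ranges over the final classes of $\sigma$, and $m$ is the invariant measure of $F$. An empty minimum is $+\infty$.

**Definition 1** ([ABG22, §5.2]). A graph is *hierarchical* if $S$ has a partial order with the following properties.

1. Each action $a\in A_i$ is *descending* (all its targets are $<i$) or *ascending* (all its targets are $\ge i$).
2. Each state $i\ne0$ has a descending action.
3. No proper policy selects an ascending action.

**Example** The medical call center of [ABG22] has $N_A$ assistants and $N_P$ physicians, and a fraction $q$ of the calls is transferred to a physician. Writing $\wedge$ for the minimum, its equations are

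$$\begin{aligned}v(1,t)&=u(t)\wedge\big(N_A+(1-q)v(2,t)+q\,v(4,t)\big),&v(2,t)&=v(1,t-t_1),\\v(3,t)&=v(1,t-t_1)\wedge\big(N_P/q+v(5,t)\big),&v(4,t)&=v(3,t-t_2),\\v(5,t)&=v(4,t-t_3).\end{aligned}\tag{EMS}$$

It is hierarchical, with capacity $\lambda_A\wedge\lambda_P$, where $\lambda_A=N_A/(t_1+qt_2)$ and $\lambda_P=N_P/(q(t_2+t_3))$. Its only random action is the pool of assistants.

### 2.2 Transience time after a bulk

**Lemma 1.**

*(i) Let $w^-\le w^+$ be real-valued, with $w^-\le\mathcal Tw^-$ and $\mathcal Tw^+\le w^+$. Then $\mathcal T^kw^-$ increases to a trajectory lying between $w^-$ and $w^+$.*

*(ii) Let $v,v'$ be trajectories for the same markings and for demands $u,u'$. If $v\le v'$ on $[T-t_{\max},T)$ and $u\le u'$ on $[T,T']$, then $v\le v'$ on $[T,T']$.*

Let $v$ be a regime, and let a bulk of size $M>0$ arrive at time $0$. The demand becomes $u^M=u+M\mathbf 1_{t\ge0}$. By Lemma 1, applied with $w^-=v$ and $w^+=v+M$, there is a unique trajectory $v^M$ for this demand that equals $v$ at negative times. The *deficit* $\delta=v+M-v^M$ lies in $[0,M]$. The *transience time* is

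$$\theta=\inf\{T\ge0:\ \delta(i,t)=0\text{ for all }i\in S\text{ and }t\ge T\}.$$

An action is *tight* at $(i,t)$ if it attains the minimum in (DP). A step $o$ taken at $(i,t)$ leads to $(j_o,t-t_o)$, so paths run backward in time. A path is tight if each of its actions is tight at the point where it is used. All our lower bounds rest on the following observation.

**Lemma 2.** *If a path that is tight for $v$ leads from $(i,t)$ to a negative time, then $\delta(i,t)>0$ for every $M>0$.*

## 3 Finite time convergence below capacity

### 3.1 The depth of a topology

Cutting a path after each random step divides it into *stretches*. In a stretch, all steps except possibly the last are deterministic.

**Definition 2.** A path is *admissible* if each of its stretches follows some proper policy, which may depend on the stretch. The *depth* $K$ is the supremum of the number of steps of an admissible path. A *loop* is a closed admissible path whose last step is random.

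In a hierarchical net, the admissible paths are the descending ones. If all actions are deterministic, as in a timed event graph, then $K\le n$. In general, an admissible path may visit a state many times.

**Proposition 1.** *If there is a loop, then $K=\infty$. Otherwise, $K\le n(n+1)/2$.*

### 3.2 The transience bound

When $K$ is finite, we denote by $L\le Kt_{\max}$ the largest duration of an admissible path.

**Theorem 1.** *Suppose that $K<\infty$, that $u$ is $\lambda$-Lipschitz, that every $c^a$ is $\kappa$-Lipschitz, and that*

$$\chi:=\lambda'-\lambda-(K+1)\kappa>0.$$

*Then there is a unique regime. Among such schedules, its value at time $t$ depends only on the restriction of the schedule to $[t-L,t]$. Moreover, for every $M>0$,*

$$\theta\le M/\chi+L.$$

The main step is to show that tight paths are admissible. Below capacity, the counters grow too slowly for all the actions of a final class to be tight at one instant. The actions of a stretch are tight at different instants. We combine the values of the counters at these instants into one vector, which certifies that the stretch extends to a proper policy. This combination cannot be continued across a random step, which is why the policy may change there.

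**Example** Consider (EMS) with constant staffing, and any demand whose rate never exceeds some $\lambda<\lambda_A\wedge\lambda_P$. Then

$$\theta\le\frac{M}{(\lambda_A\wedge\lambda_P)-\lambda}+t_1+t_2+t_3.$$

The bound of [ABG22] requires a constant rate, and has the additional term $M/(\lambda_P-\lambda)$.

The additive term in [ABG22] is at most $nt_{\max}$. For general topologies of finite depth, a varying demand can make it quadratic.

**Proposition 2.** *For every $n\ge2$, there is a topology of depth $n(n+1)/2$ with the following property. For every $\eta>0$, some net with this topology and $t_{\max}\le1+\eta$ satisfies the hypotheses of Theorem 1 under a schedule with constant markings, and has $\theta\ge n(n-1)/2$ for every $M>0$.*

## 4 Necessity of the structural conditions

### 4.1 Topologies of infinite depth

In all our counterexamples, the markings are positive and the counters of the regime are nondecreasing.

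**Theorem 2.** *Consider a topology of infinite depth, and let $\eta\in(0,1)$.*

*(i) There are a net with this topology, a demand of constant rate $\lambda$, and periodic $\kappa$-Lipschitz markings with $\lambda+\kappa\le\eta\lambda'$, for which some regime has $\theta=\infty$ for every $M>0$.*

*(ii) If at most two actions are random, the same conclusion holds with constant markings and a demand whose rate is periodic and lies in $[1-\eta,1+\eta]$, where $1+\eta<\lambda'$.*

Thus, when both demand and markings may vary, finite depth is necessary and sufficient. The construction gives each random step of a loop a long sojourn time and a small probability. These steps hardly affect the capacity, but they carry part of the deficit from one phase of the schedule to the next. In each phase, the policy of the corresponding stretch is tight.

### 4.2 Hierarchical nets

We now fix only the graph, so that any action may have several sojourn times.

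**Theorem 3.** *Consider the nets with a given graph, under constant markings and $\lambda$-Lipschitz demands with $\lambda<\lambda'$. The following are equivalent:*

*(i) the graph is hierarchical;*

*(ii) $\theta<\infty$ for every such net and schedule, every regime and every $M>0$.*

*If they hold, then $\theta\le M/(\lambda'-\lambda)+L$, where $L$ is the largest duration of a descending path.*

*If they fail, then for every $\eta\in(0,1)$ there is an instance with $\theta=\infty$ for all $M>0$. In it, the arrival rate is periodic and lies in $[1-\eta,1+\eta]$, with $1+\eta<\lambda'$, and all actions but at most two have a single sojourn time.*

**Example** Let $p=1/100$, $c=1/10$, $\psi(t)=\frac14\cos\pi t$ and $u(t)=t+\psi(t)$. Consider

$$\begin{aligned}v(1,t)&=u(t)\wedge\big(c+(1-p)v(2,t)+p\,v(2,t-1)\big),\\v(2,t)&=\big(1+u(t-1)\big)\wedge\big(c+(1-p)v(1,t)+p\,v(1,t-1)\big).\end{aligned}$$

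The capacity is $10$, and the arrival rate stays below $2$. No proper policy has a circuit, so this net recovers in finite time under a constant demand [ABG22, Th. 6]. Here, substitution shows that

$$v(1,t)=t+\big(\psi(t)\wedge(\tfrac1{11}-\psi(t))\big),\qquad v(2,t)=1+v(1,t-1)$$

is a regime. The second term of the minimum is tight at state $1$ at even times, and at state $2$ at odd times. By Lemma 2, no bulk is ever absorbed.

### 4.3 Recognizing the two classes

The proof of Theorem 3 shows that a graph is hierarchical if and only if the actions occurring in proper policies form no circuit. An action of $A_i$ occurs in a proper policy if and only if one of its targets has a path to $0$ avoiding $i$. Hence hierarchical graphs are recognized in polynomial time. Finite depth is harder to recognize.

**Theorem 4.** *Deciding whether a topology has finite depth is coNP-complete, even if it has only two random actions.*

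By Theorems 1 and 2(ii), for these topologies it is also coNP-complete to decide whether recovery is finite for all nets, constant markings and demands below capacity.

## 5 Rush hours

We now require only the *average* rate to be below capacity. In this section, the markings are constant, $u$ is nondecreasing, and $u(t)-\lambda t$ is bounded for some $\lambda\in(0,\lambda')$.

**Theorem 5.** *For a given topology, $\theta$ is finite for every net, every such schedule, every regime and every $M>0$ if and only if no circuit contains a random step. Otherwise, there is a counterexample with a periodic arrival rate.*

**Example** In (EMS), take $t_1=2$, $t_2=t_3=1$, $q=1/2$, $N_A=11$, $N_P=5$ and $u(t)=8\lfloor t/2\rfloor$. The average rate is $4$ and the capacity is $4.4$. There is a regime with $v(3,t)=v(1,t-2)$, in which $v(1,t)$ equals $u(t)-2$ when $\lfloor t\rfloor$ is even, and $u(t)$ otherwise. The pool of assistants is tight at even times. Hence $\delta(1,2m)\ge2^{-m-1}M$ for every integer $m\ge0$.

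For nets of finite depth, one sufficiently long quiet period restores exact recovery.

**Proposition 3.** *Suppose that $K<\infty$. Let $\lambda<\mu<\lambda'$ and $T\ge0$, and assume that*

$$u^M(t)-u^M(s)\le\mu(t-s)\qquad\text{for all }t\in[T,\,T+L+t_{\max}]\text{ and }s\le t.$$

*Then $\theta\le T+L$ for every regime.*

The hypothesis says that a single fluid server of rate $\mu$, fed with the same calls, has no queue during this window.

## Concluding remarks

The hierarchical condition of [ABG22] is the exact structural condition for finite time recovery, once demand varies below capacity and holding times take several values. Our characterizations quantify over all parameters, so a particular net with an unfavorable topology may still recover. They also concern exact recovery only, and the deficit that persists in our counterexamples can be very small.

One case remains open. For constant markings and demands below capacity, we proved that finite depth is always sufficient. We proved it necessary when at most two actions are random, and the proof of Theorem 3 covers the case where all are random. We do not know whether it is necessary in between.

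## A Proofs of the results of Section 2

**Proof of Lemma 1.** Part (i) holds because $\mathcal T$ is order-preserving and continuous for pointwise convergence.

For (ii), let $\tau>0$ be a lower bound on the positive sojourn times. We proceed by induction on the intervals $[T+k\tau,T+(k+1)\tau)$. Let $t\le T'$ lie in one of them, and suppose that $\max_i(v-v')(i,t)>0$. A maximizer $i$ differs from $0$. If $a$ is tight for $v'$ at $(i,t)$, then

$$(v-v')(i,t)\le\sum_{o\in O_a}p_o\,(v-v')(j_o,t-t_o).$$

The terms with $t_o>0$ are nonpositive by induction. So every outcome of $a$ has zero sojourn time and leads to a maximizer. These actions produce a final class that violates Assumption A. ∎

**Proof of Lemma 2.** If $a$ is tight for $v$ at $(i,t)$, subtracting the equations for $v$ and $v^M$ gives

$$\delta(i,t)\ge\sum_{o\in O_a}p_o\,\delta(j_o,t-t_o).$$

Since $\delta\ge0$ everywhere and $\delta=M$ at negative times, positivity propagates from the end of the path to its start. ∎

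## B Proofs of the results of Section 3

**Proof of Proposition 1.** Repeating a loop gives arbitrarily long admissible paths.

Suppose that there is no loop, and consider an admissible path with stretches $\gamma_1,\dots,\gamma_k$. The departure states within a stretch are distinct. Otherwise, a circuit of deterministic steps would follow a proper policy, while being a final class of that policy.

If $m<m'$, the initial state of $\gamma_{m'}$ is not a departure state of $\gamma_m$, since the portion of the path between the two visits would be a loop. So the $k$ initial states are distinct, and $\gamma_m$ has at most $n-(k-m)$ steps. The total is at most $n+(n-1)+\dots+1$. ∎

**Proof of Theorem 1.** Let $v_0(0,\cdot)=u$ and $v_0(i,\cdot)=+\infty$ for $i\ne0$. Set $v_{k+1}=\mathcal Tv_k$. By induction, $v_{k+1}\le v_k$, and

$$v_k(i,t+h)\le v_k(i,t)+(\lambda+k\kappa)h\qquad(h\ge0).$$

Put $\mu=\lambda+(K+1)\kappa$. For $0\le k\le K+1$, the function

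$$W(i,t,k)=v_k(i,t)-\mu t$$

is therefore nonincreasing in both $t$ and $k$. Put $r^a=\underline c^a-\mu t^a$. Since $\mu<\lambda'$, every final class $F\ne\{0\}$ of a policy $\sigma$, with invariant measure $m$, satisfies

$$\sum_{i\in F}m_i\,r^{\sigma(i)}>0.\tag{1}$$

Call $a\in A_i$ tight at $(i,t,k)$ if $v_k(i,t)$ is finite and $a$ attains the minimum defining it. Its outcomes lead to the points $(j_o,t-t_o,k-1)$, and

$$W(i,t,k)\ge r^a+\sum_{o\in O_a}p_o\,W(j_o,t-t_o,k-1).\tag{2}$$

*Step 1: tight paths are admissible.* Consider a tight stretch with departure points $(i_q,s_q,k_q)$ and actions $a_q$, for $0\le q\le\ell$. The actions $a_0,\dots,a_{\ell-1}$ are deterministic. The sequences $(s_q)$ and $(k_q)$ are nonincreasing.

The states $i_q$ are distinct. Indeed, a closest repetition would delimit a deterministic circuit. Summing (2) along it and using the monotonicity of $W$ would give $\sum r^{a_q}\le0$ on this circuit, contrary to (1).

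Define $f(i_q)=W(i_q,s_q,k_q)$ on the stretch, and $f(i)=W(i,s_\ell,k_\ell)$ at all other states. By monotonicity,

$$f\le W(\cdot,s_\ell,k_\ell).\tag{3}$$

Let $X=\{i:f(i)<\infty\}$. Define a policy by setting $\sigma(i_q)=a_q$. At every other $i\in X\setminus\{0\}$, let $\sigma(i)$ be tight at $(i,s_\ell,k_\ell)$. Outside $X$, let $\sigma$ agree with a fixed proper policy. We claim that

$$f(i)\ge r^{\sigma(i)}+\sum_{o\in O_{\sigma(i)}}p_o\,f(j_o)\qquad(i\in X\setminus\{0\}).\tag{4}$$

For $i=i_q$ with $q<\ell$, this is (2). For the other states, it follows from (2) at $(i,s_\ell,k_\ell)$, the monotonicity of $W$, and (3).

By (4), the set $X$ is closed under $\sigma$, so a final class is either contained in $X$ or disjoint from it. If a final class $F\ne\{0\}$ lay in $X$, averaging (4) against its invariant measure would contradict (1). If it lay outside $X$, it would be a final class of the fixed proper policy. Hence $\sigma$ is proper, and the stretch follows it.

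*Step 2: existence and dependence on a window.* Paths that follow a proper policy are admissible, so they have at most $K$ steps. Hence $v_K$ is finite. Since $u$ is Lipschitz and the markings are bounded, $v_K-u$ is bounded.

Fix $(i,t)$. Let $v'_k$ be the iterates for any schedule that agrees with the given one on $[t-L,t]$. Consider the points $(j,s,k)$ reached by tight paths from $(i,t,K+1)$. By Step 1, they satisfy $s\in[t-L,t]$ and $k\ge1$. If $j\ne0$, the path can be extended, so $k\ge2$.

At all these points we have $v'_{k-1}(j,s)\le v_k(j,s)$, by induction on $k$. For $j=0$ this is an equality. Otherwise, use the tight action in the minimum defining $v'_{k-1}(j,s)$. Therefore

$$v'_K(i,t)\le v_{K+1}(i,t)\le v_K(i,t).$$

Taking the two schedules equal shows that $v:=v_K$ is a regime. If both satisfy the hypotheses of the theorem, exchanging their roles gives $v'_K(i,t)=v_K(i,t)$.

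*Step 3: uniqueness and transience time.* Fix $T\in\mathbb R$, $M>0$ and $\varepsilon\in(0,\chi)$. Let $\rho$ equal $M$ up to time $T$, then decrease with slope $-\varepsilon$ until it reaches $0$, and stay at $0$ afterwards. The demands $u\pm\rho$ satisfy the hypotheses. By Step 2 and additive homogeneity, they have regimes $v^\pm$ such that

$$v^\pm=v\pm M\ \text{ for }t\le T,\qquad v^\pm=v\ \text{ for }t\ge T+M/\varepsilon+L.$$

Let $w$ be a trajectory with demand $u$ on $[T,\infty)$, such that $|w-v|\le M$ before $T$. Lemma 1(ii) gives $v^-\le w\le v^+$. So $w=v$ from time $T+M/\varepsilon+L$ on.

If $w$ is a regime, take $M\geq\sup|w-v|$ and let $T\to-\infty$. This proves uniqueness. Taking $w=v^M-M$ and $T=0$, and letting $\varepsilon\uparrow\chi$, gives the bound on $\theta$. ∎

**Proof of Proposition 2.** Each state $i\in\{1,\dots,n\}$ has a deterministic *exit* action to $0$. Each $i<n$ has a deterministic *forward* action to $i+1$. For each $j<n$, state $n$ has a random action $b_j$ with two outcomes, both with target $j$.

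A stretch from $i$ ending with $b_j$ follows a proper policy if and only if $j<i$. So there is no loop. Consider the successive stretches from $n,n-1,\dots,2$, ending with $b_{n-1},\dots,b_1$, followed by $1\to\dots\to n\to0$. They form an admissible path with $1+2+\dots+n$ steps. Hence $K=n(n+1)/2$.

Let $0<h\le\min(1,\eta)/n$ and $\lambda=n/h$. We set $c^a=\lambda t^a+r^a$, with the following data.

| Action | Sojourn time | $r^a$ |
|---|---|---|
| exit from $i$ | $1+(n-i)h$ | $i$ |
| forward | $1$ | $0$ |
| $b_j$ | $1$ with probability $1-p$, and $1+h$ with probability $p$ | $1/2$ |

Every final class other than $\{0\}$ uses some $b_j$, so $\lambda'>\lambda$. Define

$$s_1=-h,\qquad s_j=s_{j-1}+(n-j+1)+h,\qquad e_j=s_j+h-1-(n-j)h.$$

Let $\psi$ be continuous, decrease linearly by $n$ on each of the disjoint intervals $[e_j-h,e_j]$, and be constant elsewhere. The demand $u(t)=\lambda t+\psi(t)$ is nondecreasing and $\lambda$-Lipschitz.

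First take $p=0$, that is, delete the longer outcomes. Then $v(j,s_j)-\lambda s_j$ is the minimum, over all paths from $(j,s_j)$ to $0$, of the sum of the $r^a$ plus the value of $\psi$ at the final time. Fix $j\ge2$, and let $\psi_j$ be the value of $\psi$ on $[e_{j-1},e_j-h]$. There are three kinds of paths.

- The path that goes forward to $n$, plays $b_{j-1}$ and exits ends at time $e_{j-1}$. Its value is $j-\frac12+\psi_j$.
- A path exiting from a state $i\ge j$ ends at a time at most $e_j-h$. Its value is at least $j+\psi_j$.
- Any other path lasts at least $h$ longer than the first one. Its value is at least $1+n+\psi_j$.

So along the first path, each action is the only tight one.

The iterate $v_1$ is finite and independent of $p$. Hence $v=v_K$ is continuous in $p$ at $0$, and these finitely many actions remain tight for small $p>0$. The longer outcome of $b_{j-1}$ leads exactly to $(j-1,s_{j-1})$. We obtain a tight path from $(n,s_n)$ to $(1,-h)$. Since $s_n\ge n(n-1)/2$, Lemma 2 concludes. ∎

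## C Proofs of the results of Section 4

We repeatedly use the following fact. *A path that visits no state twice and ends at $0$ follows a proper policy.* To see this, play its actions at its states, and any fixed proper policy elsewhere.

### C.1 Markings adapted to a prescribed regime

Given a function $v$, set $u=v(0,\cdot)$ and, for $a\in A_i$,

$$\Delta^a(t)=v(i,t)-\sum_{o\in O_a}p_o\,v(j_o,t-t_o),\qquad c^a(t)=\max\{1,\Delta^a(t)\}.\tag{5}$$

Suppose that each $(i,t)$ with $i\ne0$ has an action with $\Delta^a(t)\ge1$. Then $v$ is a trajectory, and these actions are tight. Moreover, $\lambda'\ge1/\max_at^a$.

**Lemma 3.** *Suppose that a circuit follows a proper policy $\sigma$. Then there is a net with constant markings, equal sojourn times and arbitrarily large capacity, in which a regime for $u(t)=t$ has $\theta=\infty$ for every $M>0$.*

This is the obstruction of [ABG22, Th. 6].

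*Proof.* Take uniform probabilities and all sojourn times equal to $\varepsilon$. Let $\phi(i)$ be the expected number of steps from $i$ to $0$ under $\sigma$. Apply (5) to $v(i,t)=t+\phi(i)$. The markings are constant and $\lambda'\ge1/\varepsilon$. The actions of $\sigma$ have $\Delta^a=1+\varepsilon$, so they are always tight. Apply Lemma 2 to repetitions of the circuit. ∎

**Proof of Theorem 2(i).** By Lemma 3, we may assume that no circuit follows a proper policy.

Take a loop $\gamma_1\cdots\gamma_k$ with the fewest stretches, and let $o_m$ be the last step of $\gamma_m$. These outcomes belong to distinct actions. Indeed, suppose that $o_m$ and $o_{m'}$ belong to the same action, with $m<m'$. Then $\gamma_{m+1}\cdots\gamma_{m'}$, with its last step replaced by $o_m$, is a loop with fewer stretches.

Let $\varepsilon\le1/(2n^2)$. Give each $o_m$ probability $\varepsilon$. The other outcomes of each action share the remaining probability equally, and have sojourn time $\varepsilon$. Choose $t_{o_m}\in(0,1]$ so that $\gamma_m$ has duration $1$. Then $t^a\le2\varepsilon$ for every action.

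Extend the indices $m$ periodically to $\mathbb Z$. Let $\sigma_m$ be a proper policy followed by $\gamma_m$. For $i\ne0$, let $\phi_m(i)\in[1,n]$ be the largest number of steps of a path from $i$ following $\sigma_m$. Define

$$v(0,t)=nt,\qquad v(i,t)=nt+\min_{m\in\mathbb Z}\big\{\phi_m(i)+n|t+m|\big\}\quad(i\ne0).$$

These functions have slopes in $[0,2n]$, and $v-nt$ is $k$-periodic.

If $m$ attains the minimum at $(i,t)$, each outcome $o$ of $\sigma_m(i)$ satisfies

$$v(j_o,t-t_o)\le v(j_o,t)\le v(i,t)-1.$$

So (5) makes $v$ a regime, with $\sigma_m(i)$ tight at $(i,t)$. The markings are periodic, and we have $\lambda=n$, $\kappa=2n$ and $\lambda'\ge1/(2\varepsilon)$. Hence $\lambda+\kappa\le\eta\lambda'$ for small $\varepsilon$.

If $|t+m|\le1/(2n)$, the term of index $m$ is at most $n+\frac12$, and all the others are at least $n+\frac12$. So $\sigma_m$ is tight at these times. Since $n\varepsilon\le1/(2n)$, the stretch $\gamma_m$ started at time $-m$ is tight. It ends at time $-(m+1)$, where $\gamma_{m+1}$ starts. We obtain tight paths from arbitrarily large times to negative times, and Lemma 2 applies. ∎

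### C.2 Switching between two policies by the demand alone

We use the following result of [BT91]. In a finite stochastic shortest path problem with positive costs and at least one proper policy, Bellman's equation has a unique solution vanishing at $0$. This solution is the minimum, over proper policies, of the expected total cost.

**Lemma 4.** *Suppose that no circuit follows a proper policy. Let $\gamma_0\gamma_1$ be a closed path, where $\gamma_m$ follows a proper policy $\sigma_m$ and ends with a random step $o_m$. Assume that $o_0,o_1$ belong to different actions and occur only once in the path.*

*Let $\eta\in(0,1)$ and $u(t)=t+(\eta/\pi)\sin\pi t$. Then there is a net with constant markings and $\lambda'>1+\eta$, in which some regime has $\theta=\infty$ for every $M>0$. Apart from $o_0$ and $o_1$, all outcomes of an action have the same sojourn time.*

*Proof.* Let $g_m^a=1$ if $\sigma_m$ selects $a$, and $g^a_m=n+1$ otherwise. Put

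$$\tau^a=\frac{(n+2)g_1^a-g_0^a}{2\eta}>0,\qquad\hat c^a=g_0^a+(1+\eta)\tau^a,\qquad r^a(t)=\hat c^a-u'(t)\tau^a.$$

Then $r^a(t)\ge1$. It equals $g_0^a$ at even integers and $(n+2)g_1^a$ at odd integers.

For small $\varepsilon$, set $c^a=\varepsilon\hat c^a$. Give $o_0$ and $o_1$ probability $\varepsilon^2$. The other outcomes of each action $a$ share the remaining probability equally, and have sojourn time $\varepsilon\tau^a$. Choose $t_{o_m}$ so that $\gamma_m$ has duration $1$. As $\varepsilon\to0$, we have $c^a/t^a\to\hat c^a/\tau^a>1+\eta$. So $\lambda'>1+\eta$ for small $\varepsilon$.

Let $\hat p$ be the limit of the probabilities as $\varepsilon\to0$. The policies $\sigma_m$ have no circuit, so under $\hat p$ they still reach $0$ within $n$ steps. For each $t$, let $\phi(\cdot,t)\ge0$ solve

$$\phi(0,t)=0,\qquad\phi(i,t)=\min_{a\in A_i}Q^a(t),\qquad Q^a(t)=r^a(t)+\sum_{o\in O_a}\hat p_o\,\phi(j_o,t).$$

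Each $\phi(i,\cdot)$ is a minimum of finitely many affine functions of $u'(t)$. So it is Lipschitz and $2$-periodic.

We have $\phi\le n$ at even integers, and $\phi\le n(n+2)$ at odd integers. Consequently,

$$Q^a(t)\ge\phi(i,t)+1\qquad\text{if }t\in m+2\mathbb Z\text{ and }a\in A_i\setminus\{\sigma_m(i)\}.\tag{6}$$

For $\alpha\in[0,2]$, let $w_\alpha=u+\varepsilon\alpha\phi$. Taylor's formula gives, uniformly in $t$ and $\alpha$,

$$c^a+\sum_{o\in O_a}p_o\,w_\alpha(j_o,t-t_o)=u(t)+\varepsilon\big[\alpha Q^a(t)+(1-\alpha)r^a(t)+O(\varepsilon)\big].$$

Since $r^a\ge1$, the functions $w^\pm=w_{1\pm\sqrt\varepsilon}$ satisfy the hypotheses of Lemma 1(i) for small $\varepsilon$. We obtain a regime $v$ between them. It is nondecreasing, because $w^-$ is and $\mathcal T$ preserves this property.

For this regime, the term of action $a$ in (DP) equals $u(t)+\varepsilon[Q^a(t)+O(\sqrt\varepsilon)]$. By (6), for small $\varepsilon$, the tight actions at times within $O(\varepsilon)$ of $m+2\mathbb Z$ are exactly those of $\sigma_m$. All steps of $\gamma_m$ depart within $O(\varepsilon)$ of its starting time. So $\gamma_0\gamma_1$, started at any even time, is tight and has duration $2$. Apply Lemma 2 to its repetitions. ∎

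**Proof of Theorem 2(ii).** If a circuit follows a proper policy, use Lemma 3. Otherwise, every loop has at least two stretches. A loop with the fewest stretches uses distinct random actions, as shown above, so it has exactly two. Apply Lemma 4. ∎

### C.3 Hierarchical graphs and complexity

**Proof of Theorem 3.** Call an action *useful* if some proper policy selects it. In a hierarchical graph, useful actions are descending. So they form no circuit, and admissible paths are descending. Theorem 1, with $\kappa=0$, then gives (ii) and the bound.

Next, suppose that useful actions form no circuit. We show that the graph is hierarchical. Write $j<i$ if a nonempty path of useful actions leads from $i$ to $j$. This is a strict partial order. Useful actions are descending for it, and each state $i\ne0$ has one.

Let $a\in A_i$ be an action that is not useful, and let $j$ be one of its targets. Take a path from $j$ to $0$ that follows a proper policy and visits no state twice. It must visit $i$, since otherwise prefixing it with $a$ would show that $a$ is useful. So $j\ge i$, and $a$ is ascending. Definition 1 is satisfied.

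A graph that is not hierarchical thus has a circuit $C$ of useful actions. If some circuit follows a proper policy, Lemma 3 provides the counterexample. Assume that none does. Then $C$ has at least two steps.

Take a shortest path from $C$ to $0$. It meets $C$ only at its initial state $x$. Let $\gamma_1$ be the step of $C$ that leaves $x$, and let $\gamma_0$ be the rest of $C$. The path $\gamma_1$ follows a proper policy, since its action is useful. So does $\gamma_0$, since it extends to a path to $0$ that visits no state twice.

Choose the topology with one outcome per target, and duplicate the last outcomes of $\gamma_0$ and $\gamma_1$ to make them random. The graph is unchanged, and Lemma 4 applies. ∎

**Proof of Theorem 4.** In a loop with the fewest stretches, the stretches have distinct initial states. So there are at most $n$ of them, each with at most $n$ steps. Together with their proper policies, they form a polynomial certificate of infinite depth.

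For hardness, we use the following NP-complete problem [FHW80]. Given a digraph and four distinct vertices $x_1,y_1,x_2,y_2$, are there vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$?

Turn every arc into a deterministic action. Add a state $0$, with deterministic actions $x_1\to0$ and $y_2\to0$. Add two random actions, $y_1\to x_2$ and $x_2\to x_1$, each having two outcomes with the same target. Delete the vertices with no path to $0$, and their incident arcs. This does not affect the answer. Every action has a single target, so no circuit follows a proper policy.

Suppose that the disjoint paths exist. Then

$$x_1\to\dots\to y_1\to x_2\to\dots\to y_2\to0\qquad\text{and}\qquad x_2\to x_1\to0$$

visit no state twice. Hence the stretches $x_1\to\dots\to y_1\to x_2$ and $x_2\to x_1$ form a loop.

Conversely, each stretch of a loop starts and ends in $\{x_1,x_2\}$, and is not closed. So one of them goes from $x_1$ to $x_2$, and ends with the random action of $y_1$. Its proper policy continues it to a path to $0$ that visits no state twice. This continuation cannot return to $x_1$, so it ends with $y_2\to0$. Removing the added steps leaves the two disjoint paths. ∎

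## D Proofs of the results of Section 5

**Proof of Theorem 5.** *Sufficiency.* Since $v\le v^M\le v+M$, we have $|v^M(i,t)-\lambda t|\le B$ for some $B$. Every circuit is deterministic. Since $\lambda<\lambda'$, there is $\beta>0$ such that $\sum(c^a-\lambda t^a)\ge\beta$ on every circuit.

A closed path decomposes into circuits of at most $n$ steps, so it is deterministic. If it is tight for $v^M$, its sum $\sum(c^a-\lambda t^a)$ telescopes and is at most $2B$. It therefore has at most $2Bn/\beta$ steps. Any path splits into at most $n$ closed paths and $n$ further steps. So paths tight for $v^M$ have at most $N=n(1+2Bn/\beta)$ steps.

If $a$ is tight for $v^M$ at $(i,t)$, then $\delta(i,t)\le\sum_op_o\,\delta(j_o,t-t_o)$. For $t\ge Nt_{\max}$, all maximal tight paths from $(i,t)$ end at state $0$ at nonnegative times, where $\delta=0$. Hence $\delta(i,t)=0$.

*Necessity.* By Lemma 3, we may assume that no circuit follows a proper policy. Let $C$ be a circuit containing an outcome of a random action $a\in A_i$, and let $o'$ be another outcome of $a$. Take uniform probabilities, $t_{o'}=1$, and all other sojourn times equal to $2$. Set $c^b=t^b+\varepsilon$ for every action $b$, so that $\lambda'>1$. Let

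$$u(t)=t+(1+\cos\pi t)/4.$$

Let $\sigma$ be a proper policy, and $\phi(j)$ its expected number of steps from $j$ to $0$. Apply Lemma 1(i) with $w^-=t$ and $w^+=t+\frac12+\varepsilon\phi$. This gives a nondecreasing regime $v$ such that $y=v-t$ is nonnegative and $2$-periodic. It satisfies

$$y(j,t)=\varepsilon+\min_{b\in A_j}\sum_{o\in O_b}p_o\,y(j_o,t-t_o)\qquad(j\ne0).\tag{7}$$

Moreover, $y(0,t)$ equals $\frac12$ at even times and $0$ at odd times.

Let $\sigma'$ play the actions of $C$ on $C$, and agree with $\sigma$ elsewhere. It is improper, so it has a final class $F\ne\{0\}$. This class meets $C$, because $\sigma$ is proper. So it contains $C$ and the target of $o'$.

Start from $(i,0)$, and play $\sigma'$ at even times and $\sigma$ at odd times. The state and the parity form a finite Markov chain, and the parity changes only through $o'$. At even times the chain lies in $F$, and $o'$ eventually occurs almost surely. At odd times, following $\sigma$ while avoiding $o'$ leads to $0$ within $n$ steps.

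The chain therefore reaches $0$ almost surely, and at an odd time. Its expected number of steps $N'$ is finite and independent of $\varepsilon$. Iterating (7) yields $y(i,0)\le\varepsilon N'$.

Now follow tight actions from $(i,0)$, always choosing an outcome other than $o'$. All the times reached are even. If this path reached $0$ within $n$ steps, (7) would give $y(i,0)\ge\frac12(\min_op_o)^n$. This is impossible for small $\varepsilon$. So the path repeats a state, and we obtain a closed tight path of positive even duration. By periodicity, it can be translated by any even time and repeated. Lemma 2 concludes. ∎

**Proof of Proposition 3.** Put $T'=T+L+t_{\max}$. Let $u^-$ and $u^+$ be continuous, equal to $u^M$ on $[T,T']$, and constant after $T'$. Before $T$, let $u^-$ have slope $\mu$ and let $u^+$ be constant. Both are $\mu$-Lipschitz, and

$$u^-\le u^M\le u+M\le u^+\qquad\text{on }(-\infty,T'].$$

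Let $v^\pm$ be their regimes, given by Theorem 1. Since $0<\lambda<\mu$, the inequalities

$$v^-\le v^M\le v+M\le v^+$$

hold in the remote past. By Lemma 1(ii), they hold up to time $T'$. Theorem 1 gives $v^-=v^+$ on $[T+L,T']$. So the deficit vanishes on an interval of length $t_{\max}$, and by Lemma 1(ii) it vanishes afterwards. ∎
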